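# SHARP CONVERSES TO THE UNIFORM LARGE DEVIATION BOUNDS USED IN ADAPTIVE CONTROL OF MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact family of discrete time Feller processes with unique invariant measures and a common Lyapunov condition is considered. The uniform upper bound of Duncan, Pasik-Duncan and Stettner gives an exponent $q(\varepsilon)$ for deviations of size $\varepsilon$ of a bounded continuous average cost. Without any irreducibility assumption, we show that the true exponent, for the least favourable parameter and initial state, lies between $q$ and an explicit envelope $\overline q$ with $\overline q(\varepsilon)\le q(2\varepsilon)$. We determine all pairs of exponents that occur. The factor 2 is sharp, even for topologically irreducible Doeblin processes. For selecting the unique best of finitely many continuous controls by comparing costs on a compact state space, with the least favourable initial state and order of tests, the sharp factor is 3. The Lyapunov condition is shown to be necessary for the uniform upper bound with compact level sets.

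**0. Introduction.** Let $(x_n)$ be a Markov process on a locally compact separable metric space $E$. Its transition operator $P^\alpha$ depends on a parameter $\alpha$ from a compact metric space $\mathbb A$ and has an invariant measure $\pi_\alpha$. For a continuous cost $c:E\to[0,1]$ put

$$S_n=\frac1n\sum_{i=0}^{n-1}\delta_{x_i},\qquad D_n=S_n(c)-\pi_\alpha(c).$$

The adaptive strategy of Duncan, Pasik-Duncan and Stettner [8] tests finitely many controls for $n$ steps each and keeps the cheapest. It rests on the estimate

$$\sup_{\alpha\in\mathbb A}\sup_{x\in W}P_x^\alpha\{|D_n|\ge\varepsilon\}\le e^{-np}\tag{1}$$

for compact $W$ and large $n$. This estimate needs only the Feller property, a Lyapunov condition, and uniqueness and continuity of $\pi_\alpha$. Their argument allows any $p<q(\varepsilon)$, where $q(\varepsilon)$ is an infimum of the Donsker–Varadhan rate function. We ask how much larger $p$ can be.

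The known lower bounds do not answer this question. They require transition densities [7] or irreducibility [1, 10], and the Donsker–Varadhan rate is not always the true one [2, 3, 6]. Weak large deviation principles without irreducibility are known for countable chains [9] and for a class of chains on Euclidean spaces [4]. They concern one process with one initial law, and do not cover general Feller operators.

In Section 1 we prove that under the assumptions of [8] the exponent cannot exceed an explicit function $\overline q$, even if uniformity in $\alpha$ and $x$ is given up. This function equals $q$ wherever $q$ is not locally concave, and $\overline q(\varepsilon)\le q(2\varepsilon)$. Section 2 shows that the Lyapunov condition follows from the conclusions drawn from it in [8]. Section 3 bounds, on both sides, the probability that the strategy of [8] misses the best control. Section 4 shows that the bounds are sharp. In particular, every left continuous $p$ between $q$ and $\overline q$ with $p(\varepsilon)/\varepsilon$ nondecreasing is the true exponent of some family.

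The lower bounds hold for a suitably chosen initial state; none is possible for a prescribed one. They concern averaged costs, not every conceivable strategy.

Several ingredients are classical. The change of measure in Proposition 1 is that of [7]. Exactness of a single convex rate at its exposed points is familiar from the Gärtner–Ellis theorem [5]. Reducible chains as a source of nonconvex rates go back at least to [6]. The result closest to Section 2 is Wu's characterization of the large deviation principle by hyper-exponential recurrence, for irreducible processes with a regularity property such as strong Feller [11, 12]. To our knowledge the envelope, the description of all pairs of exponents, and the constants 2 and 3 are new.

We use the following notation:

- $\mathcal C(E)$ is the space of bounded continuous functions,
- $\mathcal P(E)$ is the space of probability measures with the weak topology,
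- $\log0=-\infty$ and $0\cdot\infty=0$.

**1. Lower bounds for deviations of the average cost.** Throughout this section the assumptions of [8] are in force.

(B1) $P^\alpha\varphi(x)$ is jointly continuous in $(\alpha,x)$ for each $\varphi\in\mathcal C(E)$.

(B2) For some continuous $\psi:\mathbb A\times E\to[1,\infty)$, with $P^\alpha\psi(x)=\int\psi(\alpha,y)P^\alpha(x,dy)$, the function $\sup_\alpha P^\alpha\psi$ is bounded on compact sets and all the sets $\{x:\inf_\alpha\psi(\alpha,x)/P^\alpha\psi(x)\le m\}$ are compact.

(B3) Each $P^\alpha$ has exactly one invariant probability measure $\pi_\alpha$, and $\alpha\mapsto\pi_\alpha$ is weakly continuous.

The rate function is

$$I^\alpha(\mu)=\sup\Big\{\int\log\frac{\varphi}{P^\alpha\varphi}\,d\mu:\ \varphi\in\mathcal C(E),\ \inf\varphi>0\Big\}.$$

It is convex in $\mu$ and jointly lower semicontinuous. We use three published results.

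(F1) [8, Theorem 2] For closed $C\subset\mathcal P(E)$, closed $A_1\subset\mathbb A$ and compact $W\subset E$,

$$\limsup_{n\to\infty}\frac1n\log\sup_{\alpha\in A_1}\sup_{x\in W}P_x^\alpha\{S_n\in C\}\le-\inf_{\alpha\in A_1}\inf_{\mu\in C}I^\alpha(\mu).$$

(F2) [8, Lemma 3] The sets $\{\mu:\inf_\alpha I^\alpha(\mu)\le m\}$ are compact.

(F3) [7, Theorem 2.1] $I^\alpha(\mu)$ is the infimum of the relative entropy of $\nu$ with respect to $\mu(dx)P^\alpha(x,dy)$, over all $\nu\in\mathcal P(E\times E)$ with both marginals equal to $\mu$.

The infimum in (F3) is attained, because these $\nu$ form a compact set. Hence $I^\alpha(\mu)=0$ exactly when $\mu=\pi_\alpha$.

Facts (F1) and (F2) imply the following property.

(T) For all $\delta,M>0$ there is a compact $K$ such that, for each compact $W$ and all large $n$,

$$\sup_{\alpha}\sup_{x\in W}P_x^\alpha\{S_n(K^c)\ge\delta\}\le e^{-Mn}.$$

Indeed, choose a compact $K'$ with $\mu(E\setminus K')<\delta$ on the level set (F2) with $m=M+1$. Take a continuous $\chi:E\to[0,1]$ equal to 0 on $K'$ and to 1 outside a compact $K$. Then apply (F1) to $C=\{\mu:\mu(\chi)\ge\delta\}$.

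Let $\Lambda_n(\alpha,x,s)=-n^{-1}\log P_x^\alpha\{|D_n|\ge s\}$. We compare three exponents:

$$q(\varepsilon)=\inf\{I^\alpha(\mu):\alpha\in\mathbb A,\ |\mu(c)-\pi_\alpha(c)|\ge\varepsilon\},\tag{2}$$

$$p_u(\varepsilon)=\sup_{s<\varepsilon}\ \inf_{W\text{ compact}}\ \liminf_{n\to\infty}\ \inf_{\alpha\in\mathbb A,\,x\in W}\Lambda_n(\alpha,x,s),\tag{3}$$

$$p_0(\varepsilon)=\sup_{s<\varepsilon}\ \inf_{\alpha\in\mathbb A,\,x\in E}\ \limsup_{n\to\infty}\Lambda_n(\alpha,x,s).\tag{4}$$

The supremum over $s<\varepsilon$ makes a monotone function left continuous and changes at most countably many values. Apart from this, $p_u$ is the best constant in (1) that serves for all $W$. The exponent $p_0$ is the best constant when the estimate is required only for each pair $(\alpha,x)$ separately, and only along a subsequence.

Let $\mathcal S$ be the class of left continuous $f:(0,\infty)\to(0,\infty]$ such that $f(\varepsilon)/\varepsilon$ is nondecreasing and $f=\infty$ on $(1,\infty)$. We set $f(0)=0$. Such functions are nondecreasing and lower semicontinuous.

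For $f\in\mathcal S$ let $O_f$ be the open set of those $\varepsilon>0$ that have a neighbourhood on which $f$ is finite and concave. Define

$$b(\varepsilon)=\min\{s\ge\varepsilon:s\notin O_f\},\qquad \overline f(\varepsilon)=\varepsilon\,\frac{f(b(\varepsilon))}{b(\varepsilon)}.\tag{5}$$

LEMMA 1. *If $f\in\mathcal S$, then $\overline f\in\mathcal S$ and $f\le\overline f$. Equality holds outside $O_f$ and on any interval $(0,a)\subset O_f$. Moreover,*

$$\overline f(\varepsilon)\le\frac{\varepsilon}{s-\varepsilon}\,f(s)\quad\text{for }s>\varepsilon>0.\tag{6}$$

P r o o f. The function $b$ is nondecreasing and left continuous, and $b(\varepsilon)\ge\varepsilon$ with equality outside $O_f$. Hence $\overline f\in\mathcal S$, $f\le\overline f$, and $f=\overline f$ outside $O_f$. On a component of $O_f$ that starts at 0, concavity makes $f(\varepsilon)/\varepsilon$ nonincreasing, hence constant. So $f=\overline f$ there.

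Write $b=b(\varepsilon)$. If $s\ge b$, then $f(b)/b\le f(s)/s$. If $\varepsilon<s<b$, concavity on $[\varepsilon,b)$ and left continuity give $f(s)\ge(s-\varepsilon)f(b)/(b-\varepsilon)$. In both cases (6) follows. ∎

LEMMA 2. *The infimum (2) is attained when it is finite, $q\in\mathcal S$, and $q\le p_u\le p_0$.*

P r o o f. By (F2) the sets $\{(\alpha,\mu):I^\alpha(\mu)\le m\}$ are compact. With (B3) this gives attainment, positivity and left continuity. For $0<t<1$ we have $I^\alpha(t\mu+(1-t)\pi_\alpha)\le tI^\alpha(\mu)$, so $q(t\varepsilon)\le tq(\varepsilon)$. Thus $q\in\mathcal S$.

Cover $\mathbb A$ by finitely many closed sets $A_i$ on which $\pi_\alpha(c)$ varies by at most $\delta$, and pick $\alpha_i\in A_i$. Apply (F1) to $A_i$ and $\{\mu:|\mu(c)-\pi_{\alpha_i}(c)|\ge s-\delta\}$. It shows that the lower limit in (3) is at least $q(s-2\delta)$. Left continuity gives $q\le p_u$. Taking $W=\{x\}$ gives $p_u\le p_0$. ∎

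For a fixed $\alpha$ and real $s$ we also need the one-sided exponents

$$g(s)=\inf\{I^\alpha(\mu):\mu(c)-\pi_\alpha(c)\ge s\},\tag{7}$$

$$j(s)=\sup_{s'<s}\ \inf_{x\in E}\ \limsup_{n\to\infty}\big(-n^{-1}\log P_x^\alpha\{D_n\ge s'\}\big).\tag{8}$$

Both vanish for $s\le0$, and $g$ is convex. As in Lemma 2, $g$ is lower semicontinuous, the infimum (7) is attained when finite, and $g\le j$. On $(0,\infty)$ we have $q\le g$ and $p_0\le j$.

The next lemma expresses the fact that a deviation can be followed by typical behaviour at no exponential cost.

LEMMA 3. *The functions $p_u$, $p_0$ and $j$, on $(0,\infty)$, belong to $\mathcal S$.*

P r o o f. Only the monotonicity of the ratios needs proof. Let $0<t<1$, $0<s'<ts$, $M>0$, and let $W$ be compact. We claim that with $m=\lfloor tn\rfloor$, for all large $n$, all $\alpha$ and all $x\in W$,

$$P_x^\alpha\{D_n\ge s'\}\ge\tfrac12\big(P_x^\alpha\{D_m\ge s\}-e^{-Mn}\big).\tag{9}$$

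Choose $\delta\in(0,1-t)$ with $ts-2\delta>s'$, and take $K$ from (T). Let $\sigma$ be the first time $i\ge m$ with $x_i\in K$. If $\sigma>m+\delta n$, then $S_n(K^c)\ge\delta$. This event therefore has probability at most $e^{-Mn}$.

Suppose that $D_m\ge s$ and $\sigma\le m+\delta n$. Then $n-\sigma\ge(1-t-\delta)n$. By the strong Markov property and the positivity of $p_u$, applied on $K$, the inequality

$$\sum_{i=\sigma}^{n-1}(c(x_i)-\pi_\alpha(c))\ge-\delta n$$

holds with conditional probability at least $1/2$ for large $n$. In that case $nD_n\ge ms-2\delta n\ge ns'$. This proves (9).

Adding (9) for $c$ and for $1-c$ gives the same inequality for $|D_n|$ and $|D_m|$, with error $2e^{-Mn}$. The map $n\mapsto\lfloor tn\rfloor$ is onto the nonnegative integers, and $M$ is arbitrary. Hence each lower or upper limit in (3), (4) and (8) is at most $t$ times as large at level $s'$ as at level $s$. Passing to left limits gives $f(t\varepsilon)\le tf(\varepsilon)$ for $f=p_u,p_0,j$. ∎

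PROPOSITION 1. *Fix $\alpha$. If $s>0$ and $g(s)<\infty$, there is a bounded random variable $X$ with*

$$\mathbb EX=s,\qquad \mathbb E\,j(X)\le g(s).\tag{10}$$

*Consequently:*

(i) *$g(s)\ge(s/\varepsilon-1)^+j(\varepsilon)$ for all real $s$ and all $\varepsilon>0$;*

(ii) *if $g(s)<j(s)$, then $g$ is finite and affine in a neighbourhood of $s$.*

P r o o f. Let $\mu$ attain (7). Then $\mu(c)-\pi_\alpha(c)=s$, since otherwise mixing $\mu$ with $\pi_\alpha$ would lower the rate. Take a minimizer $\nu$ in (F3), and let $w(x,y)$ be its density. After a change on a $\mu$-null set of $x$, the formula $R(x,dy)=w(x,y)P^\alpha(x,dy)$ defines a transition operator with invariant measure $\mu$. Moreover, $\log w\in L^1(\nu)$ and $\nu(\log w)=g(s)$.

The stationary process with operator $R$ need not be ergodic. Birkhoff's theorem still gives almost sure limits

$$D_n\to X,\qquad L_n:=\frac1n\sum_{i=0}^{n-1}\log w(x_i,x_{i+1})\to Y,$$

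with $\mathbb EX=s$ and $\mathbb EY=g(s)$.

Let $(u,y)$ be in the support of $(X,Y)$, and let $s'<u$ and $y'>y$. The event $\{X>s',Y<y'\}$ has positive probability. So for some $x$ the law $R_x$ of the $R$-process started at $x$ satisfies $\liminf_nR_x\{D_n>s',L_n<y'\}>0$. On $\sigma(x_0,\dots,x_n)$ we have $dR_x/dP_x^\alpha=e^{nL_n}$. Therefore

$$P_x^\alpha\{D_n\ge s'\}\ge e^{-ny'}R_x\{D_n>s',L_n<y'\}.$$

Letting $s'\uparrow u$ and $y'\downarrow y$ gives $j(u)\le y$. Thus $j(X)\le Y$ almost surely, and (10) follows.

For (i) we may assume that $s>\varepsilon$ and $g(s)<\infty$. By Lemma 3,

$$g(s)\ge\mathbb E\,j(X)\ge\frac{j(\varepsilon)}\varepsilon\,\mathbb E[X;X\ge\varepsilon]\ge\frac{j(\varepsilon)}\varepsilon\,(s-\varepsilon).$$

For (ii), Jensen's inequality gives $g(s)\le\mathbb Eg(X)\le\mathbb Ej(X)\le g(s)$. The variable $X$ is not constant, because $j(s)>g(s)$. It therefore takes values on both sides of $s$, and $s$ is interior to $\{g<\infty\}$. Let $\ell$ be a supporting line of $g$ at $s$. Then $g(X)=\ell(X)$ almost surely. So $g=\ell$ at points on both sides of $s$, and by convexity between them. ∎

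THEOREM 1. *If (B1)–(B3) hold, then $q,p_u,p_0\in\mathcal S$ and*

$$q(\varepsilon)\le p_u(\varepsilon)\le p_0(\varepsilon)\le\overline q(\varepsilon)\le q(2\varepsilon)\quad\text{for all }\varepsilon>0.\tag{11}$$

P r o o f. By Lemmas 1–3 only $p_0\le\overline q$ remains. Let $G=\{\varepsilon>0:q(\varepsilon)<p_0(\varepsilon)\}$. We show that $G\subset O_q$.

Take $\varepsilon\in G$ and a pair $(\alpha,\mu)$ attaining (2). Replacing $c$ by $1-c$ if necessary, we have $g(\varepsilon)=q(\varepsilon)<p_0(\varepsilon)\le j(\varepsilon)$ for this $\alpha$. Since $q\le g$, Proposition 1(ii) gives an affine function $\ell$ with

$$q\le\ell\ \text{ near }\varepsilon,\qquad q(\varepsilon)=\ell(\varepsilon).\tag{12}$$

As $p_0$ is lower semicontinuous, (12) shows that $G$ is open.

Let $[a,a']\subset G$, and let $r$ be $q$ minus its chord over $[a,a']$. Suppose that $r$ takes a negative value. By lower semicontinuity $r$ has a leftmost minimum point $\varepsilon$, which is interior. By (12), $r$ is bounded above near $\varepsilon$ by an affine function that equals $r(\varepsilon)$ at $\varepsilon$. This affine function has a local minimum at $\varepsilon$, so it is constant. Then $r$ is constant near $\varepsilon$, contrary to the choice of $\varepsilon$. Hence $q$ is concave on every interval in $G$, and $G\subset O_q$.

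For any $\varepsilon>0$ the point $b=b(\varepsilon)$ lies outside $O_q$, so $p_0(b)=q(b)$. Lemma 3 now gives $p_0(\varepsilon)\le\varepsilon p_0(b)/b=\overline q(\varepsilon)$. ∎

COROLLARY 1. *Assume (B1)–(B3).*

(a) *If $p>q(2\varepsilon)$, there are $\alpha$ and $x$ such that $P_x^\alpha\{|D_n|\ge\varepsilon\}\ge e^{-np}$ for all large $n$.*

(b) *The equalities $q=p_u=p_0$ hold outside $O_q$, and along some sequence $\varepsilon_k\downarrow0$.*

(c) *If $q(\varepsilon)\sim\kappa\varepsilon^\beta$ as $\varepsilon\to0$, with $\kappa>0$ and $\beta>1$, then $p_u$ and $p_0$ have the same asymptotics.*

P r o o f. (a) For $\varepsilon<s<2\varepsilon$, (6) and (11) give

$$\inf_{\alpha,x}\limsup_n\Lambda_n(\alpha,x,\varepsilon)\le p_0(s)\le\frac{s\,q(2\varepsilon)}{2\varepsilon-s}.$$

Let $s\downarrow\varepsilon$.

(b) Either $O_q$ contains an interval $(0,a)$, or its complement accumulates at 0. Apply Lemma 1.

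(c) Fix $t>0$. For small $\varepsilon$ we have $2q((1+t)\varepsilon)<q(\varepsilon)+q((1+2t)\varepsilon)$. Hence $b(\varepsilon)\le(1+2t)\varepsilon$ and $\overline q(\varepsilon)\le q((1+2t)\varepsilon)$. Let $t\to0$. ∎

**2. Necessity of the Lyapunov condition.** In this section only (B1) is assumed.

THEOREM 2. *Under (B1) the following are equivalent: (B2); the pair of statements (F1), (F2); the property (T).*

P r o o f. By [8], (B2) implies (F1) and (F2), and we saw that these imply (T). Assume (T). Let $W_1\subset W_2\subset\dots$ be compact sets whose interiors cover $E$. Applying (T) with $\delta=2^{-k}$ and $M=2^k$ gives a compact $K_k$ such that

$$E_x^\alpha\exp\{2^knS_n(K_k^c)\}\le e^n+1\le e^{2n}\tag{13}$$

for every compact $W$, all $\alpha$, all $x\in W$ and $n\ge N(k,W)$. This remains true when $K_k$ is enlarged.

By (B1), for each $N$ the laws of $(x_0,\dots,x_N)$ with $\alpha\in\mathbb A$ and $x\in W_k$ form a compact, hence tight, family. We may therefore enlarge $K_k$ so that it contains $W_k$ and (13) holds on $W_k$ for every $n\ge1$.

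Choose continuous $\chi_k:E\to[0,1]$ equal to 0 on $K_k$ and to 1 outside a compact set. The sum $V=\sum_{k\ge1}\chi_k$ is locally finite, hence continuous, and its sublevel sets are compact. By convexity of the exponential, for $x$ in a compact set $W$,

$$E_x^\alpha e^{nS_n(V)}\le\sum_{k\ge1}2^{-k}E_x^\alpha\exp\{2^knS_n(\chi_k)\}\le C_We^{2n}\tag{14}$$

for all $n\ge1$ and all $\alpha$. Here we used that $W\subset W_k$ for all but finitely many $k$. Define

$$\psi(\alpha,x)=1+\sum_{n\ge1}e^{-2n}E_x^\alpha e^{nS_n(V)/2}.$$

By (14) each integrand has a locally bounded second moment. With (B1), this makes each term continuous in $(\alpha,x)$. The $n$th term is at most $C_W^{1/2}e^{-n}$ on $\mathbb A\times W$, so $\psi$ is continuous.

The Markov property gives $\psi=1+e^{V/2-2}P^\alpha\psi$. Thus $P^\alpha\psi$ is jointly continuous and $\psi/P^\alpha\psi\ge e^{V/2-2}$. The sets in (B2) are then closed subsets of sublevel sets of $V$, so they are compact. ∎

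REMARK 1. For pairs of consecutive states, [8] imposes a second condition (B4). It asks for a continuous $\overline\psi(\alpha,x,y)\ge1$ such that $\Psi(\alpha,y)=\int\overline\psi(\alpha,y,z)P^\alpha(y,dz)$ is locally bounded and $\inf_\alpha\overline\psi(\alpha,x,y)/\Psi(\alpha,y)$ has compact sublevel sets. This follows from (B1) and (B2). With the functions above take $\overline\psi=e^{V(x)/4}\psi(\alpha,y)$. Then $\Psi$ and the ratio are continuous, and the ratio is at least $\exp\{(V(x)+V(y))/4-2\}$.

**3. Errors of the adaptive control that compares costs.** Let $E$ be compact, let $U$ be a compact metric space of control values, and let $c:E\times U\to[0,1]$ be continuous. Fix the true parameter. Assume that the controlled transition operator is weakly continuous in the state and the control value. Let $u_1,\dots,u_r$, $r\ge2$, be continuous control functions, each with a unique invariant measure. These properties follow from assumptions (A1) and (A3) of [8].

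Let $\lambda_k$ be the ergodic cost of $u_k$, and assume that $\Delta_k=\lambda_k-\lambda_1>0$ for $k\ge2$.

The strategy of [8, Theorem 7], with $W=E$, uses the controls in some order $\tau$ for $n$ steps each. It then keeps one with the least observed cost. Let $e_n(x,\tau)$ be the probability that it does not keep $u_1$ when $x_0=x$. Ties may be broken in any way.

Let $g_1,j_1$ be the functions (7), (8) for the process controlled by $u_1$ and the cost $c(\cdot,u_1(\cdot))$. For $k\ge2$ let $g_k,j_k$ be those for $u_k$ and the cost $1-c(\cdot,u_k(\cdot))$. Put

$$H(\gamma)=\min_{k\ge2}\ \inf_{s\in\mathbb R}\,[g_1(s)+g_k(\gamma\Delta_k-s)].$$

This is the error exponent predicted by the rate functions when every gap is multiplied by $\gamma$.

THEOREM 3. *Under the assumptions of this section,*

$$H(1)\le\liminf_{n\to\infty}\ \inf_{x,\tau}\frac{-\log e_n(x,\tau)}n\le\inf_{x,\tau}\ \limsup_{n\to\infty}\frac{-\log e_n(x,\tau)}n\le H(3).\tag{15}$$

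P r o o f. Let $Z_1$ be the observed average cost of $u_1$ minus $\lambda_1$. For $k\ge2$ let $Z_k$ be $\lambda_k$ minus the observed average cost of $u_k$. An error implies $Z_1+Z_k\ge\Delta_k$ for some $k\ge2$. Then $Z_1\ge s$ and $Z_k\ge\Delta_k-s-\delta$ for one of finitely many multiples $s$ of $\delta$. By the Markov property and (F1), this event has exponent at least $g_1(s)+g_k(\Delta_k-s-\delta)$, uniformly in $x$ and $\tau$. Letting $\delta\to0$ and using lower semicontinuity proves the first inequality. The second is immediate.

Denote the third expression in (15) by $\kappa$. Fix $k\ge2$ and $\Delta_k<s<\varepsilon<3\Delta_k/2$. Suppose that $u_1$ is tested first and $Z_1\ge s$. By Lemma 2, $Z_k>\Delta_k-s$ with conditional probability tending to 1, and then $u_1$ is rejected. Hence $\kappa\le j_1(\varepsilon)$. Testing $u_k$ first gives $\kappa\le j_k(\varepsilon)$ in the same way.

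By Proposition 1(i), for every real $t$,

$$g_1(t)+g_k(3\Delta_k-t)\ge\Big[\Big(\frac t\varepsilon-1\Big)^++\Big(\frac{3\Delta_k-t}\varepsilon-1\Big)^+\Big]\kappa\ge\Big(\frac{3\Delta_k}\varepsilon-2\Big)\kappa.$$

Letting $\varepsilon\downarrow\Delta_k$ gives $H(3)\ge\kappa$. ∎

**4. Examples.** Three models show that Theorems 1 and 3 cannot be improved. Their state spaces are compact, so (B2) holds with $\psi=1$. We use the bound

$$I^\alpha(\mu)\le-\int\log P^\alpha(x,\{x\})\,\mu(dx),\tag{16}$$

which follows from $P^\alpha\varphi(x)\ge P^\alpha(x,\{x\})\varphi(x)$ for $\varphi>0$.

**Model A.** Let $f,h\in\mathcal S$ satisfy $f\le h\le\overline f$. Let $A_0$ be the set of $(a_1,y_1,a_2,y_2)\in([0,1]\times[0,\infty])^2$ such that $y_1\ge h(a_1)$, $y_2\ge h(a_2)$ and

$$ty_1+(1-t)y_2\ge f(ta_1+(1-t)a_2)\quad\text{for }0<t<1.\tag{17}$$

This set is compact, because $f$ and $h$ are lower semicontinuous. Let $Z\subset[0,1/2]$ be a closed set containing 0. Put

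$$\mathbb A=A_0\times Z,\qquad E=[-1,1],\qquad c(x)=|x|.$$

For $\alpha=(a_1,y_1,a_2,y_2,z)$ the transitions are as follows.

- From $x\ge0$ the process jumps to $-a_2$ with probability $zx$. It moves to $(\min(x,a_1)-z)^+$ with probability $(1-zx)e^{-y_1}$. Otherwise it moves to 0.
- From $x\le0$ it moves to $-(\min(|x|,a_2)-z)^+$ with probability $e^{-y_2}$. Otherwise it moves to 0.

Both rules make 0 absorbing, and (B1) holds. If $z>0$, the process is absorbed within $2/z+2$ steps. If $z=0$, it is absorbed almost surely, since $a_i>0$ implies $y_i>0$. So (B3) holds with $\pi_\alpha=\delta_0$.

THEOREM 4. *In Model A, $q=f$ and $p_0=h$. Furthermore:*

(a) *if $Z=\{0\}$, then $p_u=h$;*

(b) *if $Z=[0,1/2]$, then $p_u=f$;*

(c) *for a suitable $Z$, the sequence $\inf_{\alpha,x}\Lambda_n(\alpha,x,\varepsilon)$ has lower limit $f(\varepsilon)$ and upper limit $h(\varepsilon)$ at every continuity point $\varepsilon>0$ of $f$.*

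P r o o f. STEP I. We show that if $\varepsilon>0$ and $f(\varepsilon)<\infty$, there are a point of $A_0$ with $a_1,a_2>0$ and a number $t\in(0,1)$ such that

$$ta_1+(1-t)a_2=\varepsilon,\qquad ty_1+(1-t)y_2=f(\varepsilon).\tag{18}$$

If $h(\varepsilon)=f(\varepsilon)$, take $a_1=a_2=\varepsilon$ and $y_1=y_2=f(\varepsilon)$. Otherwise, by Lemma 1, $\varepsilon$ lies in a component $(a_1,a_2)$ of $O_f$ with $a_1>0$, and $h=f$ at both endpoints. Let $\ell$ be a supporting line of the concave function $f$ at $\varepsilon$. By lower semicontinuity $\ell\ge f$ on $[a_1,a_2]$. So $y_i=\ell(a_i)$ has the required properties.

STEP II. We show that $q=f$. For the parameter of Step I with $z=0$, apply (16) to $\mu=t\delta_{a_1}+(1-t)\delta_{-a_2}$. This gives $q\le f$.

Conversely, let $I^\alpha(\mu)<\infty$ and $\mu\ne\delta_0$. By (F3) there is a stationary process with marginal $\mu$ whose transitions are absolutely continuous with respect to $P^\alpha$. If $z>0$, it is absorbed in bounded time, which is impossible. So $z=0$.

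Then $x_1$ lies between 0 and $x_0$, and stationarity forces $x_1=x_0$. Hence $\mu$ is carried by $[-a_2,a_1]$, and (F3) gives

$$I^\alpha(\mu)=m_1y_1+m_2y_2,\qquad m_1=\mu((0,1]),\quad m_2=\mu([-1,0)).$$

Let $m=m_1+m_2\le1$. By the definitions of $A_0$ and $\mathcal S$,

$$I^\alpha(\mu)\ge m\,f\Big(\frac{m_1a_1+m_2a_2}m\Big)\ge f(m_1a_1+m_2a_2)\ge f(\mu(c)).$$

Thus $q\ge f$.

STEP III. Consider paths that do not change sign before time $n$, and let $n\varepsilon>1$. Let $i=1$ if $x_0\ge0$ and $i=2$ otherwise. On such a path $D_n\ge\varepsilon$ requires $a_i>0$ and survival for at least $k=\lceil(n\varepsilon-1)/a_i\rceil$ steps, where $k<n$. We have $ky_i\ge kh(a_i)\ge nh(ka_i/n)$. Hence, for all $\alpha$ and $x$,

$$P_x^\alpha\{D_n\ge\varepsilon,\text{ no change of sign before }n\}\le e^{-nh(\varepsilon-1/n)}.\tag{19}$$

For $\varepsilon\le1$, $\alpha=(\varepsilon,h(\varepsilon),\varepsilon,h(\varepsilon),0)$ and $x=\varepsilon$, we have

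$$P_x^\alpha\{D_n\ge\varepsilon\}=e^{-(n-1)h(\varepsilon)}.\tag{20}$$

For $z=0$ the sign never changes. For fixed $z>0$ the event $\{D_n\ge\varepsilon\}$ is impossible when $n$ is large. So (19) and (20) give $p_0=h$ and (a).

STEP IV. Take the parameter of Step I with $z=n^{-2}$, and start at $a_1$. Consider the path that stays positive for $\lfloor tn\rfloor$ steps, jumps to $-a_2$, and then survives until time $n$. For large $n$ the jump has probability at least $a_1n^{-2}/2$. By (18) the path has probability at least $\exp\{-nf(\varepsilon)-O(\log n)\}$, and on it $D_n=\varepsilon+O(1/n)$. Hence $p_u\le f$ when $Z=[0,1/2]$. With Lemma 2 this proves (b).

For (c), take integers $n_1=2$ and $n_{k+1}\ge\exp(n_k^4)$, and let $Z=\{0\}\cup\{n_k^{-2}:k\ge1\}$. The argument just given, along $n=n_k$, shows that the lower limit at $\varepsilon$ is at most $f(\varepsilon')$ for every $\varepsilon'>\varepsilon$. By Lemma 2 it is at least $f(\varepsilon)$.

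Now let $n=n_k^3$ with $k$ large. If $z\ge n_k^{-2}$, absorption takes $o(n)$ steps and the deviation is impossible. If $z\le n_{k+1}^{-2}$, a change of sign before time $n$ has probability at most $n\exp(-2n^{4/3})$. Together with (19) and (20), this shows that the upper limit is $h(\varepsilon)$. ∎

Theorems 1 and 4 combine to give the complete answer to the question of the introduction.

COROLLARY 2. *For functions $f,h$ on $(0,\infty)$ the following are equivalent:*

(i) *$f,h\in\mathcal S$ and $f\le h\le\overline f$;*

(ii) *$(q,p_u)=(f,h)$ for some family satisfying (B1)–(B3) and some continuous cost with values in $[0,1]$;*

(iii) *$(q,p_0)=(f,h)$ for some such family and cost.*

*In particular, the bound $\overline q$ can be attained at all $\varepsilon$ simultaneously.*

REMARK 2. Let $0<y<a<1$, and let $f$ be piecewise linear on $[0,1]$ with vertices $(0,0)$, $(a,y)$ and $(1,1)$. Then $\overline f(\varepsilon)=\varepsilon$ on $(a,1]$. Letting $\varepsilon\downarrow a$ and $y\downarrow0$ shows that no bound $p_u\le Cq$ holds with a universal $C$.

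Model A also explains two restrictions in our results. From the initial state 0 no deviation is possible, so the initial state cannot be prescribed. For $z=0$, $a_i>0$, $y_i<\infty$ and small $\delta>0$, the closed set $\{\mu:\mu(x^+)\ge\delta,\ \mu(x^-)\ge\delta\}$ has finite rate but never contains $S_n$. So (F1) has no similar converse for arbitrary closed sets.

**Model B.** This model has no parameter. Let $E=\{o\}\cup(\{1,2\}\times\{1,2,\dots,\infty\})$, where $(i,k)\to(i,\infty)$ as $k\to\infty$ and all other points are isolated. Fix $a,s,\eta\in(0,1/2)$. Put $c(o)=0$, $c(1,k)=a$, $c(2,k)=1$, and $y_1=s$, $y_2=1$.

From $(i,k)$ the process moves to $(i,k-1)$ with probability $e^{-y_i}$ and otherwise to $o$. Here $(i,0)=o$ and $\infty-1=\infty$. From $o$ it moves to each $(i,k)$ with $k<\infty$ with probability $\eta e^{-k^2}$, and otherwise stays.

The operator is Feller, and it satisfies Doeblin's condition because $\inf_xP(x,\{o\})>0$. Every nonempty open set is reached from every state in two steps with positive probability.

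THEOREM 5. *For each $\gamma\in(1,2)$ there are $a,s,\eta$ and $\varepsilon>0$ such that $p_u(\varepsilon)>q(\gamma\varepsilon)$ in Model B.*

P r o o f. Fix $a<2-\gamma$ and put $\varepsilon=a+3s$. Starting from $o$, the sum $nS_n(c)$ is dominated by a sum of $n$ independent copies of a variable $\xi$ with values in $\{0,1,2,\dots\}$ and $P\{\xi=k\}=2\eta e^{-k^2}$ for $k\ge1$. Given $s$, choose $\eta$ so small that $\mathbb Ee^{2\xi/s}\le e$. Then $P_o\{S_n(c)\ge s\}\le e^{-n}$ for all $n$, and hence $\pi(c)\le s$.

If $|D_n|\ge a+2s$, then $S_n(c)\ge a+2s$. The cost incurred after the first visit to $o$ reaches $ns$ with probability at most $e^{-n}$. The cost incurred before that visit can reach $n(a+s)$ only on the branch $i=2$, and with probability at most $e^{1-n(a+s)}$. Therefore $p_u(\varepsilon)\ge a$.

For small $s$ the number $t=(\gamma\varepsilon+s-a)/(1-a)$ lies in $(0,1)$. The measure $\mu=(1-t)\delta_{(1,\infty)}+t\delta_{(2,\infty)}$ satisfies $\mu(c)-\pi(c)\ge\gamma\varepsilon$. By (16), $q(\gamma\varepsilon)\le s+t$. As $s\to0$, this bound tends to $(\gamma-1)a/(1-a)<a$. ∎

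**Model C.** Let $U=\{1,2\}$ and $E=\{o\}\cup\{1,2\}^2$. Fix $0<a<\Delta<1/4$ and $y>0$. Put $(a_1,y_1)=(a,y)$ and $(a_2,y_2)=(1/2,1/2)$.

Under the control value $v$, the state $(v,i)$ is kept with probability $e^{-y_i}$. Every other transition leads to $o$. The costs are $c(x,1)=1/2-\Delta$ and $c(x,2)=1/2$, except that

$$c((1,i),1)=1/2-\Delta+a_i,\qquad c((2,i),2)=1/2-a_i.$$

Every strategy leads to absorption in $o$. The controls $u_1\equiv1$ and $u_2\equiv2$ satisfy the assumptions of Section 3 with $\Delta_2=\Delta$, and $u_1$ is optimal.

THEOREM 6. *For each $\gamma\in(2,3)$ there are $a,\Delta,y$ such that in Model C both middle expressions in (15) exceed $H(\gamma)$.*

P r o o f. Let $v$ be the control value tested first. The second test starts at $o$ or at some $(v,i)$, so its observed cost equals its ergodic cost. An error therefore needs a deviation of at least $\Delta$ in the first test. Since $a<\Delta$, the process must start at $(v,2)$ and spend at least $2n\Delta$ instants there. Hence $e_n(x,\tau)\le e^{1/2-n\Delta}$, and both middle expressions are at least $\Delta$.

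Applying (16) to mixtures of $\delta_{(v,1)}$ and $\delta_{(v,2)}$ gives $g_v(s)\le y+(s-a)/(1-2a)$ for $a\le s\le1/2$. Taking $s=\gamma\Delta/2$ for both controls yields

$$H(\gamma)\le2y+\frac{\gamma\Delta-2a}{1-2a}.$$

As $y\downarrow0$ and $a\uparrow\Delta$, the right side tends to $(\gamma-2)\Delta/(1-2\Delta)$. This is less than $\Delta$ when $2\Delta<3-\gamma$. ∎
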